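# On the bias of modified Richards forecasts for SIRD epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the modified Richards equation predicts when it is fitted to exact data from an initially growing SIRD outbreak with a constant transmission rate. We consider three least squares functionals: regression of incidence on the cumulative count, the trajectory fit to cumulative counts, and the relaxed fit to cumulative counts that underlies the predictor–corrector algorithm. If the fatality rate is at most $1/2$, every local minimizer (with an increasing state, in the relaxed case) underestimates the final size of the epidemic. This holds for all weights and every calibration window with at least five observations. If the outbreak also starts from an infinitesimal seed, the true final size is less than $\Gamma\approx1.1957$ times the forecast. Both $1/2$ and $\Gamma$ are best possible. The same argument excludes spurious local minimizers when the Richards model is correct, and it yields a posteriori bounds from five noisy counts. For trajectory fits to incidence data we obtain a result for early windows only.

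**Keywords:** parameter estimation, epidemiology, model error, Chebyshev systems

## 1. Introduction

### 1.1. Scope

Smirnova and Bakushinsky [1] test their predictor–corrector algorithm by fitting two models to the same COVID-19 data. The modified Richards equation is used to forecast the size of the outbreak, and a SIRD system is used to describe its transmission. This suggests a question: *if an epidemic really follows the second model, how wrong is the forecast made with the first?*

A forecast from early data extrapolates two fitted exponents far beyond the calibration window. One might therefore expect the model error to be large and of either sign. We show that, under the conditions below, it has a fixed sign and a sharp universal bound.

### 1.2. The two models

All counts are fractions of the population. The SIRD system of [1, 2], with constant $\beta$, is

$$
S'=-\frac{\beta SI}{1-D},\qquad I'=\frac{\beta SI}{1-D}-\gamma I,\qquad R'=(1-\nu)\gamma I,\qquad D'=\nu\gamma I. \tag{1.1}
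$$

Here $\nu$ is the fatality rate and $R_0=\beta/\gamma$. The cumulative count is $\hat C=1-S$, and the true final size is $Z=\lim_{t\to\infty}\hat C(t)$.

The modified Richards equation is $C'=F(C)$, where

$$
F(x)=b\,x^p\,\frac{1-(x/K)^a}{a},\qquad \theta=(p,K,a,b),\qquad p\in\mathbb R,\quad K,b>0,\quad a\ge0. \tag{1.2}
$$

We call $F$ a *Richards law*. Its forecast of the final size is $K$. We write $q=p+a$, so that $F=rx^p-sx^q$ with $r,s>0$ when $a>0$. Since a minimization may drive $a$ to zero, we include the limit $F=bx^p\log(K/x)$ at $a=0$.

### 1.3. Least squares problems

Let $t_0<\dots<t_n$ be observation times, let $d_j=\hat C(t_j)$, and let $w_j>0$ be arbitrary weights. Define

$$
J_1(\theta)=\sum_{j=0}^n w_j\big(F(d_j)-\hat C'(t_j)\big)^2,
$$

$$
J_2(\theta)=\sum_{j=0}^n w_j\big(C(t_j)-d_j\big)^2,\qquad C'=F(C),\quad C(t_0)=d_0,
$$

$$
J_3(\theta,C)=\int_{t_0}^{t_n}\big(C'-F(C)\big)^2dt+\sum_{j=0}^n w_j\big(C(t_j)-d_j\big)^2 .
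$$

In $J_3$ the state ranges over positive $C\in H^1(t_0,t_n)$ with $C(t_0)=d_0$.

The functional $J_1$ is the predictor's misfit with the state frozen at the data, and $J_2$ is the traditional reduced formulation. When cumulative counts are observed, the algorithm of [1] alternates Gauss–Newton steps for $J_3$ in $\theta$ and in $C$, with a vanishing penalty on $\theta$. Our results concern local minimizers, however they are computed.

The experiments in [1] match the trajectory to incidence instead. That constrained problem is treated in section 3, for early windows only.

### 1.4. Main results

We use three conditions.

**Condition A.** We have $R_0>1$ and $0\le\nu<1$. The outbreak starts, no later than $t_0$, from $(S,I,R,D)=(1-\iota,\iota,0,0)$ with seed $0<\iota\le1-1/R_0$. We also allow the *infinitesimal seed* $\iota=0$. This means the nonconstant orbit that tends to $(1,0,0,0)$ as $t\to-\infty$.

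**Condition B.** There are at least five observations, that is, $n\ge4$.

**Condition C.** The law $F$ comes from a local minimizer of $J_1$, $J_2$ or $J_3$. The minimization is either over all $\theta$ in (1.2) or under the customary restriction $p\le1$. In the case of $J_3$, the minimizing state is strictly increasing.

The bound on $\iota$ says that $I$ is not decreasing at the start. Put

$$
\Gamma=\max_{0<z<1}\left(z+\frac{z^2}{2\,(-\log(1-z)-z)}\right)\approx1.1957 . \tag{1.3}
$$

Under conditions A–C and for $\nu\le1/2$, theorem 2.7 gives $K<Z$. If also $\iota=0$, it gives

$$
K<Z<\Gamma K<\tfrac65K. \tag{1.4}
$$

Corollary 3.2 shows that neither $1/2$ nor $\Gamma$ can be improved. Theorem 2.9 shows that, for exact data from a Richards law, every local minimizer as in condition C with $p$ unrestricted recovers that law. Theorem 2.10 is a version of (1.4) for noisy counts.

### 1.5. Related work and outline of the paper

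The closest statement we know is empirical. Wu *et al* [3] note that logistic-type models tend to underestimate the final size, and they use such models as lower scenarios. The Richards curve is related to the SIR model through an approximation in [4], and to a SIRD model with time-dependent parameters in [5]. Growth models are compared numerically in [6, 7]. The logistic law is known to be the second-order approximation of SIR growth [3, 6]. Structural identifiability of (1.2) is proved in [8], and closed-form bounds on $Z$ in terms of a known $R_0$ are derived from inequalities between means in [9]. We know of no earlier theorem on the sign or size of the error of a fitted Richards forecast.

Counting sign changes of a least squares residual is a classical tool for Chebyshev systems and exponential sums [10, 11], and our treatment of $J_1$ follows that idea. Functionals like $J_3$ appear in [12, 13]. Two steps appear to be new. The first carries the sign count through the adjoint equation to $J_2$ and $J_3$. The second turns it into sharp forecast bounds for (1.1).

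Section 2 proves the bounds. Section 3 treats early windows and sharpness. Section 4 discusses what remains open.

## 2. Proofs of main results

### 2.1. Auxiliary lemmas

Set $\sigma=1/R_0$, $\kappa=\nu\sigma$ and $\lambda=1-\kappa$. We first reduce (1.1) to a scalar equation.

**Lemma 2.1.** *Let condition A hold. After a constant rescaling of time, $\hat C'=f(\hat C)$, where*

$$
f(x)=(1-x)^\lambda\left[x-\sigma\int_0^x(1-u)^{-\lambda}du\right]+c_0(1-x). \tag{2.1}
$$

*Here $0\le c_0\le1-\sigma$, and $c_0=0$ if $\iota=0$. Moreover, $Z<1$ and $f(Z)=0$. For $|x|<1$,*

$$
f(x)=c_0+c_1x-c_2x^2+T(x),\qquad T(x)=\sum_{k\ge3}c_kx^k, \tag{2.2}
$$

*where, with $(\cdot)_k$ denoting the rising factorial,*

$$
c_1=1-\sigma-c_0,\qquad c_2=\frac{\lambda(2-\sigma)}2,\qquad c_k=\lambda\sigma\frac{(1+\kappa)_{k-3}}{k!}\big(k(1-\nu)-2+\kappa\big)\quad(k\ge3).
$$

*In particular, $c_k>0$ for all $k\ge4$ if $\nu\le1/2$, and $c_3\ge0$ if and only if $\nu\le R_0/(3R_0-1)$.*

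**Proof.** Let $S_0=1-\iota$. The first and last equations in (1.1) give $1-D=(S/S_0)^\kappa$. Hence

$$
\hat C'=\beta S_0^\kappa S^\lambda I,\qquad \frac{dI}{d\hat C}=1-\sigma S_0^{-\kappa}S^{-\lambda}.
$$

Integrate the second equation from $\hat C=I=\iota$, and rescale time so that $\beta S_0^\kappa=1$. This gives (2.1) with

$$
c_0=\sigma\int_{S_0}^1u^{-1-\kappa}du\le\sigma(S_0^{-1}-1)\le1-\sigma .
$$

As a function of $\hat C$, the prevalence $I$ is concave, positive just after $\iota$, and negative near $1$. Its zero in $(\iota,1)$ is $Z$. Differentiating (2.1) twice, we get

$$
f''(x)=\lambda(1-x)^{-1-\kappa}\big[(2-\kappa)x-(2-\sigma)\big].
$$

The binomial series now yields the coefficients. ∎

Rescaling time changes only $b$, the weights and an overall factor in the functionals, so we keep this normalization. Define

$$
K_0=\frac{2(1-\sigma)}{\lambda(2-\sigma)},\qquad P(x)=c_0+c_1x-c_2x^2+\min(c_3,0)\,x^3 .
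$$

**Lemma 2.2.** *One has $1<\Gamma<6/5$. Under condition A with $\nu\le1/2$, one has $T(Z)>0$. If also $\iota=0$, then $K_0<Z\le\Gamma K_0$ and $P\ge0$ on $[0,Z/\Gamma]$.*

**Proof.** The function in (1.3) tends to $1$ at both endpoints and exceeds $1$ at $z=4/5$. Thus its maximum is attained and $\Gamma>1$. The function is below $6/5$ exactly when

$$
\Delta(z):=-\log(1-z)-z-\frac{5z^2}{2(6-5z)}>0 .
$$

This holds on $(0,1)$, because

$$
\Delta(0)=0,\qquad \Delta'(z)=\frac{z(5z-3)(5z-4)}{2(1-z)(6-5z)^2},\qquad \Delta(4/5)=\log5-\frac85>0 .
$$

Below we use the standard inequalities

$$
\log(1+v)\le\frac v{\sqrt{1+v}},\qquad -\log(1-v)\ge\frac{2v}{2-v},\qquad 0<v<1. \tag{2.3}
$$

*Step 1: $Z\le\Gamma K_0$.* Let $\iota=0$ and fix $R_0$. The final size is determined by

$$
R_0=\int_0^1(1-uZ)^{-\lambda}du .
$$

Thus $Z$ increases with $\nu$. For fixed $X$, the function $(1-uX/\lambda)^{-\lambda}$ decreases in $\lambda$. Hence $X=\lambda Z$ decreases with $\nu$. Since $\lambda K_0$ does not depend on $\nu$, the ratio $Z/K_0$ decreases with $\nu$.

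Put $\rho_0(z)=-z^{-1}\log(1-z)-1$. At $\nu=0$ we have $R_0-1=\rho_0(Z)$, and

$$
\frac Z{K_0}=Z\Big(1+\frac1{2\rho_0(Z)}\Big)\le\Gamma. \tag{2.4}
$$

*Step 2: $K_0<Z$ and $T(Z)>0$.* By step 1, it suffices to prove $K_0<Z$ at $\nu=1/2$. Put $v=\sigma/(2-\sigma)$. Then $K_0=1-v^2$, and the bracket in (2.1) at $x=K_0$ equals $2v^{2v/(1+v)}-1-v^2$. It is positive if

$$
H(v):=\log v-\frac{1+v}{2v}\log\frac{1+v^2}2>0 .
$$

We have $H(1)=0$. By the second inequality in (2.3),

$$
H'(v)=\frac{1-v}{v(1+v^2)}+\frac1{2v^2}\log\frac{1+v^2}2\le-\frac{(1-v)^3}{v^2(1+v^2)(3+v^2)}<0 .
$$

So $K_0<Z$ for all $\nu\le1/2$, and $T(Z)=c_2Z(Z-K_0)>0$.

By (2.1), a positive seed increases $Z$ and leaves $T$ unchanged. Since $T(x)/x^3$ is increasing, $T(Z)>0$ for every seed.

*Step 3: positivity of $P$.* Let $\iota=0$. If $c_3\ge0$, the claim follows from step 1. Otherwise $\kappa>\kappa_*:=\sigma/(3-\sigma)$, and $P(x)/x=1-\sigma-xG(\kappa)$ with

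$$
G(\kappa)=(1-\kappa)\Big[1-\frac\sigma2+\frac{\kappa(3-\sigma)-\sigma}6\,x\Big].
$$

For $\kappa_*\le\kappa<1$ and $0\le x\le1$, we have $G'\le-\frac12+\frac\sigma3<0$. With $\rho=R_0-1$, it follows that

$$
\frac{G(\kappa)}{1-\sigma}\le\frac{G(\kappa_*)}{1-\sigma}=1+\frac{\rho+1}{2\rho(3\rho+2)}<1+\frac1{4\rho}.
$$

It remains to prove $z(1+\frac1{4\rho})\le\Gamma$, where $z\ge Z$ is the final size at $\nu=1/2$. By (1.3), it suffices to show $2\rho\ge\rho_0(z)$.

Write $z=2v/(1+v)$, $A=-\log(1-v)$ and $B=\log(1+v)$. The final size equation $(1-z)^{\sigma/2}=1-z/2$ becomes $2\rho=A/B-1$. Also $\rho_0(z)=(A+B)/z-1$. So we need $1+B/A\le z/B$, and (2.3) gives

$$
1+\frac BA\le\frac{\sqrt{1+v}+1-v/2}{\sqrt{1+v}}\le\frac2{\sqrt{1+v}}\le\frac zB . \qquad ∎
$$

Next we describe the extrapolation error. Let $\mathcal D=x\,d/dx$. For a list $M=(\mu_1,\dots,\mu_m)$ of real numbers, with repetitions allowed, let $U_M$ be the null space of $\prod_i(\mathcal D-\mu_i)$ on $(0,\infty)$. We use a classical consequence of Rolle's theorem [10]: *a nonzero element of $U_M$ has at most $m-1$ positive zeros, counted with multiplicity.*

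A function $h$ has the *pattern* $(-+-+)$ if there are nodes $x_1<x_2<x_3<x_4$ with $h(x_1)\le0$, $h(x_2)\ge0$, $h(x_3)\le0$ and $h(x_4)\ge0$. Other patterns are defined in the same way.

**Lemma 2.3.** *Let $0<x_1<\dots<x_m<y$. There is a unique functional $\ell(h)=h(y)+\sum_i\alpha_ih(x_i)$ that vanishes on $U_M$. It has the following properties.*

*(a) The numbers $\alpha_1,\dots,\alpha_m,1$ strictly alternate in sign. Consequently, if $h$ has an alternating pattern at $x_1,\dots,x_m$, then $h(y)\ge\ell(h)$ when the pattern ends with $+$, and $h(y)\le\ell(h)$ when it ends with $-$.*

*(b) The function $\omega(\mu)=y^{-\mu}\ell(x^\mu)$ has the sign of $\prod_i(\mu-\mu_i)$. On $[\max M,\infty)$ it increases strictly from $0$ towards $1$.*

**Proof.** By the zero bound, interpolation from $U_M$ at the nodes is uniquely solvable. If $L_i$ is the Lagrange basis, then $\alpha_i=-L_i(y)$. The function $L_i$ has simple zeros at the other nodes and no further zeros. This proves (a).

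The sum $\omega(\mu)=1+\sum_i\alpha_i(x_i/y)^\mu$ has $m+1$ exponential terms, so it has at most $m$ zeros. These are the $\mu_i$, with their multiplicities. Also $\omega(+\infty)=1$. The derivative $\omega'$ has at most $m-1$ zeros, and Rolle's theorem places all of them in $[\min M,\max M]$. This proves (b). ∎

From now on $h=f-F$. For $y<1$, expansion (2.2) gives

$$
\ell(h)=c_0\omega(0)+c_1y\,\omega(1)-c_2y^2\omega(2)+\sum_{k\ge3}c_ky^k\omega(k)-\ell(F). \tag{2.5}
$$

If $a>0$, then $\ell(F)=ry^p\omega(p)-sy^q\omega(q)$. If $a=0$, then $\ell(F)=0$ whenever $p$ occurs twice in $M$. The next lemma is the key step of the analysis.

**Lemma 2.4.** *Let condition A hold with $\nu\le1/2$. Let $F$ be any Richards law, and let all nodes lie in $(0,Z)$.*

*(a) If $h$ has the pattern $(-+-+)$, then $K<Z$. If also $c_3\ge0$, then $F<f$ on $(x_4,1)$.*

*(b) Let $\iota=0$. Suppose that $h$ has the pattern $(+-+-)$, or that $h$ has the pattern $(-+-)$ and either $a=0$ or $p=1$. Then $Z<\Gamma K$.*

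**Proof.** (a) Put $q^*=q$ if $2<q<3$, and $q^*=3$ otherwise. Take $M=(p,p,2,q^*)$ and $x_4<y<1$. Then $\omega\ge0$ outside $(2,q^*)$, and $\omega(p)=\omega(2)=0$. In particular $\omega(q)\ge0$, so $\ell(F)\le0$. Lemma 2.3 and (2.5) give

$$
h(y)\ge\ell(h)\ge\sum_{k\ge3}c_ky^k\omega(k).
$$

If $q^*=3$ or $c_3\ge0$, every term is nonnegative and the sum is positive. Otherwise $\max M<3$, so $0<\omega(3)<\omega(4)<\cdots$. The sum then exceeds $\omega(3)T(y)$, which is positive at $y=Z$ by lemma 2.2. In all cases $F(Z)<f(Z)=0$, that is, $K<Z$.

(b) Each hypothesis includes the pattern $(-+-)$. We first show that $p\ge2$ and $q\ge3$ cannot both hold. By (2.1), $f(x)/x$ is positive and decreasing on $(0,Z)$, so $g:=\mathcal Df/f\le1$ there. If $p\ge2$ and $q\ge3$, then on $(0,Z)$

$$
\frac{(\mathcal D-p)(\mathcal D-q)h}{f}=\mathcal Dg+(p-g)(q-g)\ge\mathcal Dg+(2-g)(3-g)=\frac{(\mathcal D-2)(\mathcal D-3)f}{f}.
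$$

The last numerator equals $2c_1x+\sum_{k\ge4}(k-2)(k-3)c_kx^k>0$. Hence $x^{-q}(\mathcal D-p)h$ is strictly increasing. This function has the sign of $(x^{-p}h)'$. By the pattern $(-+-)$, that derivative is nonnegative at some point and nonpositive at a later point, which is a contradiction.

Next we show that $q<3$. This is already proved if $a=0$. Suppose $a>0$ and $q\ge3$, so that $p<2$. Let $y$ be the last node of the pattern, and apply lemma 2.3 to the preceding nodes. Use $M=(p,1,3)$ for the pattern $(+-+-)$, and $M=(1,3)$ for the pattern $(-+-)$ with $p=1$. Part (a) of that lemma gives $\ell(h)\le h(y)\le0$. On the other hand,

$$
\omega(p)=\omega(1)=\omega(3)=0,\qquad \omega(2)<0,\qquad \omega\ge0\ \text{ on }[3,\infty).
$$

So (2.5) gives $\ell(h)>0$, again a contradiction.

Now use all nodes of the pattern, with any $y<1$ beyond the last one. Choose

- $M=(p,q,1,2)$ for $(+-+-)$;
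- $M=(1,q,2)$ for $(-+-)$ with $p=1$;
- $M=(p,p,1)$ for $(-+-)$ with $a=0$.

In each case $\ell(F)=0$, $\omega(1)=0$, $\omega(2)\ge0$, and $0<\omega(k)<1$ for $k\ge3$. Therefore

$$
h(y)\le\ell(h)<\sum_{k\ge3}\max(c_k,0)\,y^k,\qquad\text{that is,}\qquad F(y)>P(y). \tag{2.6}
$$

At the last node $F\ge f>0$, so $K$ lies beyond that node. If $K\ge1$, the claim is clear. Otherwise (2.6) gives $P(K)<0$, and lemma 2.2 yields $K>Z/\Gamma$. ∎

It remains to show that least squares fits produce these patterns. The next two lemmas use only that $\hat C'=f(\hat C)$, with $f$ continuous and positive on $[d_0,d_n]$.

**Lemma 2.5.** *Let $C$ be positive, absolutely continuous and strictly increasing on $[t_i,t_j]$, and put $e=C-\hat C$.*

*(a) If $C'\ge F(C)$ a.e. and $e(t_i)\ge0\ge e(t_j)$, then $h\ge0$ at some point of $(d_i,d_j)$.*

*(b) If $C'\le F(C)$ a.e. and $e(t_i)\le0\le e(t_j)$, then $h\le0$ at some point of $(d_i,d_j)$.*

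**Proof.** We have $\int_{d_i}^{d_j}dx/f=t_j-t_i$. If (a) fails, then $C'>f(C)$ a.e., and

$$
t_j-t_i<\int_{C(t_i)}^{C(t_j)}\frac{dx}{f(x)}\le t_j-t_i .
$$

If (b) fails, then $C'<f(C)$ a.e. while $C$ crosses $(d_i,d_j)$. The crossing then takes longer than $t_j-t_i$, which is impossible. ∎

**Lemma 2.6.** *Under conditions B and C, the function $h$ has the pattern $(-+-+)$ in $[d_0,d_n]$. If $a>0$ and the restriction $p\le1$ is absent or inactive, then $h$ also has the pattern $(+-+-)$ there.*

**Proof.** *Step 1: the gradient.* Write the derivative of the functional, as $F$ varies in a direction $\phi$, in the form $-2\Psi(\phi)$. For $J_1$,

$$
\Psi(\phi)=\sum_jw_jh(d_j)\phi(d_j).
$$

For $J_2$ and $J_3$, we have $\Psi(\phi)=\int_{t_0}^{t_n}\psi\,\phi(C)\,dt$, where

$$
\psi'=-F'(C)\psi\ \text{ on }(t_{j-1},t_j),\qquad \psi(t_j+)-\psi(t_j-)=w_je(t_j)\quad(1\le j\le n), \tag{2.7}
$$

and $\psi(t_n+)=0$. For $J_2$ this follows by integrating the variational equation by parts. For $J_3$ we take $\psi=C'-F(C)$, and (2.7) is the Euler equation in $C$.

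The state is strictly increasing for $J_2$ as well. Otherwise $K\le d_0$, so $e(t_j)<0$ for all $j\ge1$ and $\psi>0$. Since $\partial_KF>0$, this would contradict stationarity in $K$.

*Step 2: transfer of signs.* By (2.7), on each interval $(t_{j-1},t_j)$ the function $\psi$ is positive, negative or identically zero. Thus in all three cases $\Psi$ is a signed measure made of consecutive blocks, each of one sign. List the signs of the nonzero blocks from left to right, and merge equal neighbours. Call the result the *word* of $\Psi$.

We claim that $h$ has this word as a pattern. For $J_1$ this is immediate. For $J_2$ and $J_3$, let $[t_i,t_j]$ be a maximal run of intervals on which $\psi>0$. The jump conditions and $e(t_0)=0$ give $e(t_i)\ge0\ge e(t_j)$. Also $C'\ge F(C)$ on the run. By lemma 2.5, $h\ge0$ somewhere in $(d_i,d_j)$. Negative runs are symmetric, and different runs give disjoint intervals. This proves the claim.

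If $\Psi=0$, then $h$ has at least four zeros in $[d_0,d_n]$, so both patterns occur. Indeed, for $J_2$ and $J_3$ both parts of lemma 2.5 then apply on every interval. We may therefore assume $\Psi\ne0$.

*Step 3: optimality.* Let $U=U_{(p,p,q,q)}$. Given any three positive points, some $\phi\in U$ has simple zeros exactly there and has the signs $-,+,-,+$. We show that

$$
\Psi(\phi)\ge0\quad\text{for every such }\phi. \tag{2.8}
$$

If $a>0$ and no restriction is active, then varying $r,s,p,q$ gives $\Psi=0$ on $U$.

Suppose $a>0$ and the restriction is active, so $p=1$. Varying $r,s,q$ gives $\Psi=0$ on $U_{(1,q,q)}$, and decreasing $p$ gives $\Psi(x\log x)\ge0$. The coefficient of $x\log x$ in $\phi$ is nonzero because $\phi$ has three zeros. It is positive because $\phi<0$ near $0$. So (2.8) holds.

Suppose $a=0$. Varying $b$ and $K$ gives $\Psi=0$ on $U_{(p,p)}$. Modulo this space, increasing $a$ and decreasing $p$ move $F$ in the directions $-\frac b2x^p\log^2x$ and $bx^p\log^2x$. Both moves are feasible, so $\Psi=0$ on $U_{(p,p,p)}$. Now consider

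$$
F_\eta=b\,x^p\,\frac{\sinh(\eta\log(K/x))}{\eta}=F+\frac{b\eta^2}6x^p\log^3(K/x)+O(\eta^4).
$$

These are feasible Richards laws with exponents $p\mp\eta$, and their parameters tend to $\theta$ as $\eta\downarrow0$. Local minimality gives $\Psi(x^p\log^3x)\ge0$. As before, the coefficient of $x^p\log^3x$ in $\phi$ is positive. So (2.8) holds.

*Step 4: counting.* If the word does not contain $-+-+$, then it is a subword of $+-+-$. We can then place the zeros of $\phi$ between or outside the blocks, so that $\phi$ and the measure have opposite signs. This gives $\Psi(\phi)<0$, contrary to (2.8). When $\Psi=0$ on $U$, the same argument applied to $-\Psi$ shows that the word also contains $+-+-$. ∎

### 2.2. Forecast bounds in the noise-free case

We can now prove the main result.

**Theorem 2.7 (Noise-free case).** *Let conditions A–C hold, and let $\nu\le1/2$.*

1. *The forecast is too small: $K<Z$.*
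2. *If $\iota=0$, then $Z<\Gamma K$.*
3. *If $\nu\le R_0/(3R_0-1)$, in particular if $\nu\le1/3$, then $F<f$ on $(d_n,Z]$. Hence the Richards trajectory started from $(t_n,d_n)$ lies strictly below $\hat C$ for all $t>t_n$.*

**Proof.** By lemma 2.6, $h$ has the pattern $(-+-+)$ in $[d_0,d_n]$. Lemmas 2.4(a) and 2.1 give part 1 and the first claim of part 3. The second claim follows by comparing the travel times $\int dx/F$ and $\int dx/f$ to any level in $(d_n,K)$. It is trivial if $K\le d_n$.

By lemma 2.6, either $h$ also has the pattern $(+-+-)$, or $a=0$, or $p=1$. In each case lemma 2.4(b) gives part 2. ∎

**Remark 2.8.** Let $\iota>0$ in theorem 2.7, and suppose the fitted exponents satisfy $0\le p\le p+a\le2$. Use the pattern $(-+-)$ with $M=(p,q,1)$. Then $\omega(0)\le0\le\omega(2)$, so (2.6) still holds, and $K$ exceeds the positive root of $P$. This root and $Z$ are continuous at $\iota=0$. Hence $Z<\frac65K$ for all such fits once $\iota$ is below a threshold that depends only on $R_0$ and $\nu$.

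Lemma 2.6 also settles the case in which the Richards model is correct.

**Theorem 2.9 (No spurious local minimizers).** *Let $\hat C$ be a strictly increasing solution of a Richards equation with parameter $\hat\theta$. Let conditions B and C hold, with $p$ unrestricted. Then $\theta=\hat\theta$.*

**Proof.** Now $h$ belongs to $U_{(p,q,\hat p,\hat q)}$. If $a>0$, both patterns of length four occur. Lemma 2.3(a) with $M=(p,q,\hat p,\hat q)$ gives $0\le h(y)\le0$ for all $y>d_n$. So $h=0$.

If $a=0$, take the pattern $(-+-+)$. Apply lemma 2.3 at its first three nodes, with $y=x_4$ and $M=(p,p,\hat q)$. Each of the four terms of $\ell(h)$ is nonnegative. By lemma 2.3(b), however,

$$
\ell(h)=\hat r\,y^{\hat p}\omega(\hat p)\le0\quad\text{if }\hat a>0,\qquad \ell(h)=-\hat b\,y^{\hat p}\omega'(\hat p)\le0\quad\text{if }\hat a=0 .
$$

So $h$ vanishes at four points, and again $h=0$. Finally, a Richards law determines its parameters. ∎

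### 2.3. Forecast bounds in case of noise-contaminated data

With noisy data, a least squares fit need not produce the patterns of lemma 2.6. The patterns can be enforced by passing alternately above and below the error bars. Suppose $|d_j^\delta-d_j|\le\delta$ for $j=0,\dots,4$.

**Theorem 2.10 (Noisy data).** *Let condition A hold with $\nu\le1/2$. Let $C_-$ and $C_+$ be strictly increasing Richards trajectories on $[t_0,t_4]$, with arbitrary initial values and with final sizes $K_-$ and $K_+$.*

1. *If $(-1)^j\big(C_-(t_j)-d_j^\delta\big)\le-\delta$ for $j=0,\dots,4$, then $K_-<Z$.*
2. *If $\iota=0$ and $(-1)^j\big(C_+(t_j)-d_j^\delta\big)\ge\delta$ for $j=0,\dots,4$, then $Z<\Gamma K_+$.*

*Suppose also that the five exact counts are interpolated by a Richards trajectory with $a>0$ and final size $K$. Then for small $\delta$ there are such curves $C_\pm$ with $K_\pm=K+O(\delta)$.*

**Proof.** Apply lemma 2.5 on the four consecutive intervals. This gives the pattern $(-+-+)$ for $C_-$ and the pattern $(+-+-)$ for $C_+$. Lemma 2.4 yields parts 1 and 2.

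For the last claim, put $u_j=d_j^\delta\pm(-1)^j\delta$ and solve

$$
\int_{u_{j-1}}^{u_j}\frac{dx}{F(x)}=t_j-t_{j-1},\qquad j=1,\dots,4,
$$

for $\theta$. The Jacobian is invertible at the exact interpolant. Otherwise some nonzero $\phi\in U_{(p,p,q,q)}$ would satisfy $\int_{d_{j-1}}^{d_j}\phi F^{-2}dx=0$ on four intervals, and so would have four zeros. The implicit function theorem completes the proof. ∎

These bounds require no knowledge of $R_0$, $\gamma$ or the population size.

## 3. Forecasting from early data

### 3.1. The limiting forecast

In this section we also consider the incidence fit posed in [1, equations (3.4) and (3.5)]:

$$
J_4(\theta)=\sum_{j=0}^nw_j\big(C'(t_j)-\hat C'(t_j)\big)^2,\qquad C'=F(C),\quad C(t_0)=d_0 .
$$

**Theorem 3.1.** *Let conditions A and B hold with $\iota=0$. Fix the times and the weights, and shift the outbreak in time so that $d_0=\varepsilon$. For small $\varepsilon$, each of $J_1,\dots,J_4$ has a strict local minimizer (with $p$ unrestricted, and with a strictly increasing state for $J_2,J_3,J_4$) such that, as $\varepsilon\to0$,*

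$$
K=K_0+O\big(\varepsilon\log(1/\varepsilon)\big),\qquad F(y)\to c_1y-c_2y^2\quad\text{for each }y>0. \tag{3.1}
$$

**Proof.** The function $\xi_\varepsilon=\hat C/\varepsilon$ solves $\xi'=f(\varepsilon\xi)/\varepsilon$ with $\xi(t_0)=1$. It extends smoothly to $\varepsilon=0$, where $\xi_0=e^{c_1(t-t_0)}$. Introduce local coordinates $\zeta=(A,B,W,q)$, near $\zeta_0=(0,0,c_2,2)$, by

$$
F(\varepsilon\xi)/\varepsilon=(c_1+\varepsilon A)\,\xi^{1+\varepsilon B}-\varepsilon W\xi^q. \tag{3.2}
$$

Then $\varepsilon^{-2}(F-f)(\varepsilon\xi)$ extends smoothly to $\varepsilon=0$, with value

$$
\Phi(\zeta,\xi)=A\xi+c_1B\,\xi\log\xi-W\xi^q+c_2\xi^2 .
$$

Write $C=\hat C+\varepsilon^2v$ with $v(t_0)=0$. The residual $\varepsilon^{-2}(C'-F(C))$ also extends smoothly to $\varepsilon=0$, with value $v'-c_1v-\Phi(\zeta,\xi_0)$.

Thus each $\varepsilon^{-4}J_i$ is the squared norm of a residual that is smooth in $\varepsilon$ and in the unknowns. The unknowns are $\zeta$, together with $v$ in the case of $J_3$. At $\varepsilon=0$ this residual vanishes for $\zeta=\zeta_0$ and $v=0$.

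We check that its derivative in the unknowns is injective there. The derivative of $\Phi$ at $\zeta_0$ is an isomorphism onto $U_{(1,1,2,2)}$. Let $\phi$ in this space correspond to a vector in the kernel. For $J_1$, the function $\phi$ vanishes at five points, so $\phi=0$. For the other functionals,

$$
v'-c_1v=\phi(\xi_0),\qquad v(t_0)=0 .
$$

As functions of $\xi_0$, both $v$ and $v'$ then lie in $U_{(1,1,1,2,2)}$. One of them vanishes at five points. Hence $v=0$ and $\phi=0$.

For $J_3$, the map $v\mapsto v'-c_1v$ is invertible and $\zeta$ is finite-dimensional. So in every case the derivative is bounded below, and the Hessian at $\varepsilon=0$ is coercive. The implicit function theorem, applied to the gradient, gives a strict local minimizer with $\zeta=\zeta_0+O(\varepsilon)$ and $v=O(\varepsilon)$.

Its state is increasing. Indeed, $F(C)$ is positive and of order $\varepsilon$, while $C'-F(C)$ is either zero or, by (2.7), $O(\varepsilon^2)$. Finally,

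$$
K=\varepsilon\left(\frac{c_1+\varepsilon A}{\varepsilon W}\right)^{1/(q-1-\varepsilon B)} .
$$

Since $K_0=c_1/c_2$, this formula and (3.2) give (3.1). ∎

In particular, if $\nu\le1/2$, lemma 2.2 shows that this local minimizer of $J_4$ satisfies $K<Z<\frac65K$ for small $\varepsilon$.

### 3.2. Sharpness of the bounds

**Corollary 3.2.** *For each of $J_1,J_2,J_3$, with $p$ unrestricted, the constants in theorem 2.7 are best possible.*

1. *Over the fits covered by part 2, the supremum of $Z/K$ is $\Gamma$ and the infimum is $1$.*
2. *If $1/2<\nu<1$ and $R_0>\nu/(2\nu-1)$, some fits have $K>1>Z$.*
3. *If $R_0/(3R_0-1)<\nu<1$, some fits have $F>f$ at a point of $(d_n,Z)$.*

**Proof.** Apply theorem 3.1 and let $\varepsilon\to0$. For $\nu=0$, the ratio $Z/K$ tends to the expression in (2.4). As $R_0$ ranges over $(1,\infty)$, the size $Z$ ranges over $(0,1)$. This proves part 1.

The inequality $K_0>1$ is equivalent to $2\nu-1>\nu\sigma$, which gives part 2.

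In part 3 we have $c_3<0$, so $c_1y-c_2y^2>f(y)$ for small fixed $y>0$. The claim follows from (3.1). ∎

Table 1 shows the limiting bias for $\nu=0$. The worst case occurs near $R_0=2.1$.

**Table 1.** Limiting early forecast and true final size for $\nu=0$ and $\iota=0$.

| $R_0$ | $K_0$ | $Z$ | $Z/K_0$ |
|---|---|---|---|
| 1.5 | 0.500 | 0.583 | 1.166 |
| 2 | 0.667 | 0.797 | 1.195 |
| 3 | 0.800 | 0.940 | 1.176 |
| 5 | 0.889 | 0.993 | 1.117 |

## 4. Conclusions and discussion

For the SIRD model with constant transmission and $\nu\le1/2$, the fits in condition C always underestimate the final size from exact data. With an infinitesimal seed, the shortfall is less than one sixth of the true size, however early the forecast is made. A larger error in such a fit must therefore come from noise, from a finite seed, or from a departure from (1.1), such as a change in $\beta$.

Several questions remain open. For the incidence trajectory fit $J_4$, we have treated only one branch of local minimizers on early windows. The adjoint argument in lemma 2.6 uses the signs of cumulative residuals and does not carry over directly. Theorem 2.7 applies to every fit that exists, but we have proved existence only for early windows. Finally, the proof relies on the signs of the coefficients in (2.2), so it makes no claim about models with a latent period.
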